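\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathscr F}
\newcommand{\X}{\mathcal X}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\FNN}{\mathrm{FNN}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf 1}

\title{A Prefix-Rescaling Proof of the Adjoint-Sensitivity Theorem
for Causal Residual Transformers}
\author{Claude}
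\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of all five parts of the main theorem of
Huan and Yuan on positional influence in causal residual Transformers. After
each causal prefix is rescaled to the unit interval, the Transformer field is a
smooth function of the average of one bounded Lipschitz map. The stability of the
field, its finite-token approximation, and its Volterra linearization are all
read off from this formula. The depth limit and the differentiability of the
adjoint then follow from one Gronwall estimate. The shorter argument also gives
more. The attention error is $O(1/L)$ at every one of the $L$ tokens, the
limiting depth control need only be measurable, and the evolution law for the
influence density holds for every $C^2$ activation with smoothly parameterized
controls. The conclusions on primacy and recency remain conditional, as in the
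original theorem.
\end{abstract}

\noindent\textbf{Keywords:} causal attention; Lost-in-the-Middle;
continuous-depth limit; Volterra adjoint; positional influence.\par
\smallskip
\noindent\textbf{MSC 2020:} 68T07; 65L20; 47H30.

\section{Introduction}
Language models often retrieve information better from the two ends of a long
prompt than from its middle \cite{liu}. Huan and Yuan \cite{HY} study this effect
through the adjoint of a Transformer that is continuous in both depth and
position. Their main result \cite[Theorem~1.1]{HY} consists of two approximation
estimates, an evolution law for an influence density, and sufficient conditions
for that density to favor the ends of the context. Much of its proof is spent on
the normalized attention kernel, which is singular at the first position. This
suggests a question:
\begin{quote}
Can the whole theorem be proved without estimating or differentiating that
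kernel?
\end{quote}
It can. The singularity disappears under the substitution $q=pu$, where $p$ is
the query position and $q\le p$ is the key position. Three separate computations
in \cite{HY} then become consequences of the single identity \eqref{eq:rep}.

\subsection{Relation to prior work and novelty}

\paragraph{Position bias.}
The model, the influence density, and the channel criteria are due to Huan and
Yuan, whose proof is the only earlier one we know. From it we keep the use of
layer normalization to bound the scores, the use of Hardy's inequality, and the
elementary energy comparisons at the end. U-shaped profiles for other models are
derived by Chowdhury \cite{chowdhury} and by Duerinckx, Geshkovski, and Rossi
\cite{DGR}.

\paragraph{Attention as an average.}
Attention is treated as a function of a probability measure in \cite{vuckovic},
as an operator on functions in \cite{calvello}, and with a causal mask in
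\cite{castin}. Closest to our viewpoint are Furuya, de Hoop, and Peyr\'e
\cite{FHP}. They work with normalized prefix laws and prove that masked attention
converges uniformly to its continuum version, including at the left endpoint.
The variable $u$ realizes all prefix laws on one probability space. Encoding a
finite system by step functions is a familiar device from graph limits, applied
to causal weights in \cite{DGR}.

\paragraph{Classical tools.}
Comparing a path with the solution of a differential equation through its defect
is standard \cite[Section~I.10]{HNW}; M\"uller \cite{muller} uses the integral
form for residual networks. The proof of Hardy's inequality by dilation and
Minkowski's inequality is also classical. So are the failure of Fr\'echet
differentiability for nonlinear substitutions on $L^2$ \cite{AZ} and the remedy
of taking increments in $L^\infty$ \cite{troltzsch}.

\paragraph{Novelty statement.}
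We claim none of these tools. Our contribution is the reduction of
\cite[Theorem~1.1]{HY} to \eqref{eq:rep} and Lemma~\ref{lem:ode}, together with
the sharper statements that result. The proofs use only calculus, basic
integration theory, Picard iteration, and Gronwall's inequality. No result of
\cite{HY} is invoked.

\subsection{Mathematical viewpoint}
The argument rests on three observations.
\begin{enumerate}[label=(\roman*)]
\item The field has the form $\phi\bigl(\int_0^1g(\theta,X(p),X(pu))\dd u\bigr)$,
where $g$ and $\phi$ are finite-dimensional maps that do not depend on $p$.
\item Finite-token attention is exactly continuum attention applied to a step
function and evaluated on the grid.
\item A residual network and a first-order Taylor approximation are both
approximate solutions of an integral equation.
\end{enumerate}

\subsection{Contributions}
The following steps of the original proof are removed or merged.
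\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{No kernel calculus.} The estimate for differences of normalized
kernels \cite[Proposition~2.4]{HY} and the separate query, key, value, and
normalizer variations \cite[Section~3.3]{HY} are replaced by composition of
Lipschitz maps and one chain rule.
\item \textbf{No quadrature.} The Riemann sums, small denominators, endpoint
cutoff, and harmonic sum in \cite[Theorem~2.7]{HY} disappear. That theorem
becomes a special case of the Lipschitz bound.
\item \textbf{One comparison estimate.} The local truncation analysis, discrete
Gronwall argument, and interpolation step in \cite[Appendix~A]{HY} are replaced
by one telescoping identity and Lemma~\ref{lem:ode}. The same lemma gives the
forward and backward sensitivities.
\item \textbf{One bilinear map.} The passage from the adjoint to its density is
made once, for both \cite[Propositions~3.1 and~3.2]{HY}.
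\end{enumerate}

\begin{theorem}[The Huan--Yuan theorem, sharpened]\label{thm:main}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The residual network with step $\varepsilon$ and control
$\theta^\varepsilon$, with split or unsplit layers, stays within
$C(\varepsilon+\|\theta^\varepsilon-\theta\|_{L^1})$ of the depth flow of any
measurable control $\theta$ (Theorem~\ref{thm:depth}).
\item For a Lipschitz field $X$, attention on $L$ samples differs from Volterra
attention by at most $C\,\Lip(X)/L$ at every token. The trace at $p=0$ is the
first-token rule (Theorem~\ref{thm:token}).
\item The input-adjoint energy defines an absolutely continuous influence
measure. Under Assumption~\ref{ass:diff}, its normalized density is
differentiable in $L^1(0,1)$ along gradient flow and satisfies \eqref{eq:mdot}
(Proposition~\ref{prop:density}).
\item The Volterra formula \eqref{eq:volterra} and the Duhamel decomposition
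\eqref{eq:channels} hold. The cone channel favors the left end under the
conditions of Proposition~\ref{prop:primacy}, and a terminal right bias reaches
depth zero under the condition of Proposition~\ref{prop:recency}.
\item Lost-in-the-Middle is equivalent to positivity of the index
\eqref{eq:index}, and it holds under the channel bounds of
Theorem~\ref{thm:deficit}. Under the $L^4$ hypothesis of
Proposition~\ref{prop:density}(b), the density is $C^1$ in $L^2(0,1)$ and the
influence-balancing penalty is differentiable.
\end{enumerate}
\end{theorem}

In each part the hypotheses are implied by those of \cite{HY}, and the conclusion
implies theirs. Part (v) of the original also proposes three regularizers, but it
makes no assertion about their effectiveness.

\paragraph{Organization of the paper.}
Section~\ref{sec:depth} proves parts (i) and (ii) and constructs the adjoint.
Section~\ref{sec:flow} completes parts (iii)--(v), and Section~\ref{sec:end}
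records the limitations. Appendix~\ref{app:diff}, which the proof does not use,
examines when the differentiability hypothesis holds.

\section{Continuous-Depth Transformers on a Rescaled Prefix}\label{sec:depth}
We recall the model, rewrite its vector field, and deduce the two approximation
theorems and the form of the adjoint.

\subsection{Notation convention}
Position is $p\in[0,1]$, depth is $t\in[0,T]$, and training time is $s$. The
state space is $\X=L^2((0,1);\R^d)$. We write $\|\cdot\|$ for $L^2$ norms and
the induced operator norms, and $|\cdot|$ for finite-dimensional norms. For
$x\in\R^d$, let $x^\circ$ be $x$ with its coordinate mean subtracted. With
$\eta_{\LN}>0$ fixed, set
\begin{align*}
n(x)&=\frac{x^\circ}{(|x^\circ|^2/d+\eta_{\LN})^{1/2}},
&\LN(x)&=\gamma\odot n(x)+\beta,\\
s_h(x,y)&=\frac{\langle W_{Q,h}\LN(x),W_{K,h}\LN(y)\rangle}{\sqrt{d_k}},
&v_h(y)&=W_{O,h}W_{V,h}\LN(y).
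\end{align*}
Here $h$ runs over finitely many heads, and $W_{O,h}$ is the block of the output
matrix acting on head $h$. The feed-forward map is
$\FNN_\theta(x)=W_2\sigma(W_1\LN(x)+b_1)+b_2$, and $\theta$ collects all the
matrices and affine parameters. Volterra attention is
\begin{equation}\label{eq:attn}
\Attn_\theta(X)(p)=\sum_h
\frac{\int_0^pe^{s_h(X(p),X(q))}v_h(X(q))\dd q}
{\int_0^pe^{s_h(X(p),X(q))}\dd q},\qquad p>0,
\end{equation}
and attention on $L$ tokens is
\begin{equation}\label{eq:attn-finite}
\Attn^L_\theta(x_1,\dots,x_L)_i=\sum_h
\frac{\sum_{j\le i}e^{s_h(x_i,x_j)}v_h(x_j)}{\sum_{j\le i}e^{s_h(x_i,x_j)}}.
\end{equation}
The Transformer field is
$\F_\theta(X)(p)=\Attn_\theta(X)(p)+\FNN_\theta(X(p))$. For a depth profile
$\zeta$ and a control $t\mapsto\theta_t$, the depth flow from $X_0\in\X$ is
\begin{equation}\label{eq:flow}
X_t=X_0+\int_0^t\zeta(\tau)\F_{\theta_\tau}(X_\tau)\dd\tau.
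\end{equation}

\begin{assumption}[Bounded parameters]\label{ass:basic}
All layer parameters lie in a fixed bounded open ball $\Theta_0$, controls are
measurable, and $\zeta$ is Lipschitz. The activation $\sigma$ is differentiable,
and $\sigma'$ is bounded on bounded sets.
\end{assumption}

This follows from \cite[Assumptions~2.1 and~2.2]{HY} and is in force throughout.
Constants $C$ depend only on the architecture, $\Theta_0$, $\zeta$, $T$, and,
where it is used, the bounds in Assumption~\ref{ass:diff}.

\subsection{The rescaled field and the context continuum}
Define
\[
g(\theta,x,y)=\Bigl(\FNN_\theta(x),\
\bigl(e^{s_h(x,y)}v_h(y),\,e^{s_h(x,y)}\bigr)_h\Bigr),
\qquad
\phi\bigl(a_0,(a_h,w_h)_h\bigr)=a_0+\sum_h\frac{a_h}{w_h}.
\]
Put $q=pu$ in \eqref{eq:attn}. The factor $p$ cancels, leaving
\begin{equation}\label{eq:rep}
\boxed{\ \F_\theta(X)(p)
=\phi\Bigl(\int_0^1g\bigl(\theta,X(p),X(pu)\bigr)\dd u\Bigr).\ }
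\end{equation}

\begin{proposition}[Global regularity of the field]\label{prop:lip}
For Borel fields $X,X'$, with $\xi=X-X'$, and every $p\in(0,1]$, we have
$|\F_\theta(X)(p)|\le C$ and
\begin{equation}\label{eq:pointwise}
|\F_\theta(X)(p)-\F_{\theta'}(X')(p)|
\le C\Bigl(|\theta-\theta'|+|\xi(p)|+\int_0^1|\xi(pu)|\dd u\Bigr).
\end{equation}
Consequently, for $r=2$ and $r=\infty$,
\begin{equation}\label{eq:lip}
\|\F_\theta(X)-\F_{\theta'}(X')\|_{L^r}
\le C\bigl(|\theta-\theta'|+\|X-X'\|_{L^r}\bigr).
\end{equation}
The same bounds hold for $\Attn_\theta$ and $\FNN_\theta$ separately.
\end{proposition}

\begin{proof}
The map $(x,\lambda)\mapsto x/(|x|^2/d+\lambda^2)^{1/2}$ is smooth away from the
origin and homogeneous of degree zero. Restricting it to
$\lambda=\sqrt{\eta_{\LN}}$ shows that $n$ and each of its derivatives are
bounded. Now $g$ is a locally Lipschitz function of the bounded variables
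$(\theta,n(x),n(y))$, so it is bounded and Lipschitz. The scores are bounded too,
so $e^{s_h}\ge1/C$. The values of $g$, and hence their averages, therefore lie in
a compact box near which $\phi$ is smooth. Thus \eqref{eq:rep} gives the uniform
bound and \eqref{eq:pointwise}.

Since $\|\xi(\cdot\,u)\|_{L^r}\le u^{-1/r}\|\xi\|_{L^r}$, Minkowski's inequality
gives Hardy's inequality
\begin{equation}\label{eq:hardy}
\Bigl\|\int_0^1|\xi(\cdot\,u)|\dd u\Bigr\|_{L^r}\le2\|\xi\|_{L^r},
\end{equation}
and \eqref{eq:lip} follows. For the last claim, drop the unwanted terms of
$\phi$.
\end{proof}

\begin{theorem}[Uniform finite-token approximation]\label{thm:token}
Let $X:[0,1]\to\R^d$ be Lipschitz and $x_j=X(j/L)$. Then
\begin{equation}\label{eq:token}
\max_{1\le i\le L}
\bigl|\Attn^L_\theta(x_1,\dots,x_L)_i-\Attn_\theta(X)(i/L)\bigr|
\le\frac{C\,\Lip(X)}{L}.
\end{equation}
Moreover, $\Attn_\theta(X)(p)\to\sum_hv_h(X(0))$ as $p\downarrow0$.
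\end{theorem}

\begin{remark}
Estimate \eqref{eq:token} contains the four bounds of \cite[Theorem~2.7]{HY}.
These are $O(1/L)$ away from the endpoint, both pointwise and in normalized
$\ell^2$; $O(1/i)$ at token $i$; and $O((1+\log j)/j)$ on average over the first
$j$ tokens.
\end{remark}

\begin{proof}
Let $X'(p)=X(\lceil Lp\rceil/L)$. At $p=i/L$, the integrals in \eqref{eq:attn}
for $X'$ are $1/L$ times the sums in \eqref{eq:attn-finite}. Since
$|X-X'|\le\Lip(X)/L$ everywhere, \eqref{eq:pointwise} gives \eqref{eq:token}.
For the trace, apply \eqref{eq:pointwise} with $X'\equiv X(0)$.
\end{proof}

\subsection{The continuous-depth limit}
We include the proof of the standard lemma on which the rest depends.

\begin{lemma}[Approximate solutions]\label{lem:ode}
Let $V$ be a Banach space and $b\in V$. Let $f:[0,T]\times V\to V$ be strongly
measurable in $t$ and $\lambda$-Lipschitz in $y$, with $f(\cdot,0)$ bounded.
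\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The equation $y_t=b+\int_0^tf(\tau,y_\tau)\dd\tau$ has a unique continuous
solution, and every bounded strongly measurable path $z$ satisfies
\begin{equation}\label{eq:defect}
\sup_t\|z_t-y_t\|_V\le e^{\lambda T}\sup_t
\Bigl\|z_t-b-\int_0^tf(\tau,z_\tau)\dd\tau\Bigr\|_V.
\end{equation}
The expression inside the last norm is called the defect of $z$.
\item Let $b$ and $f$ also depend on $\vartheta$ in a finite-dimensional open
ball, with the same $\lambda$. Suppose that $b$ is differentiable at $\vartheta$,
with derivative of norm at most $N$. Suppose that, for every $t$, the map
$f(t,\cdot,\cdot)$ is differentiable at $(\vartheta,y^\vartheta_t)$ and
$f(t,\cdot,y_t^\vartheta)$ is $N$-Lipschitz. Then each $y_t$ is differentiable at
$\vartheta$, with derivative of norm at most $(1+T)e^{\lambda T}N$.
\end{enumerate}
\end{lemma}

\begin{proof}
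(a) Picard iteration gives a solution. If $\rho$ bounds the defect, then
$\|z_t-y_t\|_V\le\rho+\lambda\int_0^t\|z_\tau-y_\tau\|_V\dd\tau$. Gronwall's
inequality gives \eqref{eq:defect}, and hence uniqueness.

(b) Use (a) to solve the linear equation
\[
J_t\eta=Db\,\eta+\int_0^tDf(\tau,\vartheta,y^\vartheta_\tau)[\eta,J_\tau\eta]\dd\tau,
\]
whose integrand is measurable as a limit of difference quotients. Taking $z=0$
in \eqref{eq:defect} gives $\|J_t\eta\|_V\le(1+T)e^{\lambda T}N|\eta|$. Now insert
$z=y^\vartheta+J\eta$ in the equation with parameter $\vartheta+\eta$. Up to sign,
its defect is the first-order Taylor remainder of $b$ plus the integral of that
of $f$. The remainder of $f$ is $o(|\eta|)$ for each $\tau$ and $O(|\eta|)$
uniformly in $\tau$. Dominated convergence and \eqref{eq:defect} give
$y^{\vartheta+\eta}_t=y^\vartheta_t+J_t\eta+o(|\eta|)$.
\end{proof}

By \eqref{eq:lip} and part (a), the flow \eqref{eq:flow} is well posed in $\X$.
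The equation for the increment $X_t-X_0$ is also well posed in $L^\infty$, and
the two solutions agree by uniqueness.

\begin{theorem}[Residual-to-ODE limit]\label{thm:depth}
Let $\varepsilon=T/M$, $t_k=k\varepsilon$, $X^\varepsilon_0=X_0$, and
\begin{equation}\label{eq:scheme}
X^\varepsilon_{k+1}=X^\varepsilon_k
+\varepsilon\zeta(t_k)\F_{\theta^\varepsilon_k}(X^\varepsilon_k)+d^\varepsilon_k,
\qquad d^\varepsilon_k\in\X,\quad 0\le k<M.
\end{equation}
Let $X^\varepsilon(t)$, $\theta^\varepsilon(t)$, $\zeta^\varepsilon(t)$ equal
$X^\varepsilon_k$, $\theta^\varepsilon_k$, $\zeta(t_k)$ on $[t_k,t_{k+1})$, and
let $X^\varepsilon(T)=X^\varepsilon_M$. For the flow $X_t$ of any control
$\theta$,
\begin{equation}\label{eq:depth}
\sup_{0\le t\le T}\|X^\varepsilon(t)-X_t\|
\le C\Bigl(\varepsilon+\|\theta^\varepsilon-\theta\|_{L^1(0,T)}
+\sum_k\|d^\varepsilon_k\|\Bigr).
\end{equation}
The split layer
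\[
\widetilde X_k=X^\varepsilon_k
+\varepsilon\zeta(t_k)\Attn_{\theta_k^\varepsilon}(X^\varepsilon_k),\qquad
X^\varepsilon_{k+1}=\widetilde X_k
+\varepsilon\zeta(t_k)\FNN_{\theta_k^\varepsilon}(\widetilde X_k)
\]
satisfies \eqref{eq:scheme} with $\|d^\varepsilon_k\|\le C\varepsilon^2$.
\end{theorem}

\begin{remark}
If $\|d_k^\varepsilon\|\le C_{\rm split}\varepsilon^2$, the sum in
\eqref{eq:depth} is at most $C_{\rm split}T\varepsilon$. This gives
\cite[Theorem~2.8]{HY}, whose shadowing statement is the case
$\theta=\theta^\varepsilon$.
\end{remark}

\begin{proof}
Let $k=\lfloor t/\varepsilon\rfloor$. Summing \eqref{eq:scheme} shows that the
defect of $X^\varepsilon$ in \eqref{eq:flow} at time $t$ is
\[
\sum_{j<k}d^\varepsilon_j
+\int_0^{t_k}\bigl(\zeta^\varepsilon(\tau)\F_{\theta^\varepsilon(\tau)}
-\zeta(\tau)\F_{\theta_\tau}\bigr)(X^\varepsilon(\tau))\dd\tau
-\int_{t_k}^t\zeta(\tau)\F_{\theta_\tau}(X^\varepsilon(\tau))\dd\tau .
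\]
By Proposition~\ref{prop:lip}, the first integrand has norm at most
$C(\varepsilon+|\theta^\varepsilon(\tau)-\theta_\tau|)$, and the second has norm
at most $C$. Hence \eqref{eq:defect} gives \eqref{eq:depth}. For the split layer,
\[
\|d^\varepsilon_k\|=\varepsilon|\zeta(t_k)|\,
\|\FNN_{\theta^\varepsilon_k}(\widetilde X_k)
-\FNN_{\theta^\varepsilon_k}(X^\varepsilon_k)\|
\le C\varepsilon\|\widetilde X_k-X^\varepsilon_k\|\le C\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Adjoint sensitivities and the influence measure}
Apply the chain rule to \eqref{eq:rep} in a direction $\xi\in\X$. With $g$ and
its derivatives evaluated at $(\theta,X(p),X(pu))$, and with
$\bar g(p)=\int_0^1g\dd u$, we obtain
\begin{equation}\label{eq:linear}
\begin{gathered}
\bigl(D\F_\theta(X)\xi\bigr)(p)
=\mathcal B(p)\xi(p)+\int_0^1\widetilde K(p,u)\xi(pu)\dd u,\\
\mathcal B(p)=\phi'(\bar g(p))\int_0^1\partial_xg\dd u,\qquad
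\widetilde K(p,u)=\phi'(\bar g(p))\,\partial_yg.
\end{gathered}
\end{equation}
Differentiation under the integral is allowed because $g$ is differentiable and
Lipschitz. The difference quotients are dominated in $\X$ by
\eqref{eq:pointwise} and \eqref{eq:hardy}. Thus \eqref{eq:linear} is the Gateaux
derivative in $\X$, and it is the Fr\'echet derivative whenever that exists.
By \eqref{eq:hardy},
\begin{equation}\label{eq:opnorm}
\|D\F_\theta(X)\|\le\|\mathcal B\|_{L^\infty}+2\|\widetilde K\|_{L^\infty}\le C.
\end{equation}
Set $K(p,q)=\widetilde K(p,q/p)/p$ for $q<p$. Returning to the variable $q$ and
using Fubini's theorem gives the Volterra formula
\begin{equation}\label{eq:volterra}
\bigl(D\F_\theta(X)^*P\bigr)(q)
=\int_q^1K(p,q)^*P(p)\dd p+\mathcal B(q)^*P(q).
\end{equation}
Testing the operator on pairs of functions with disjoint supports determines
$K$, and then $\mathcal B$. These are therefore the coefficients used in
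\cite{HY}.

Let $(X_0,Y)$ be an input--label pair with law $\mathcal D$, and put
$\mu=\mathcal D\otimes\mathrm{Leb}$. For a readout $H$ and the cross-entropy
loss, the terminal adjoint is $P_T=DH(X_T)^*(S(H(X_T))-Y)$, where $S$ is the
pointwise softmax. With $A_t=\zeta(t)D\F_{\theta_t}(X_t)$, the adjoint is the
solution of
\begin{equation}\label{eq:adjoint}
P_t=P_T+\int_t^TA_\tau^*P_\tau\dd\tau,
\end{equation}
which exists by Lemma~\ref{lem:ode}(a). Put $\Lambda=\sup_t\|A_t\|\le C$. The
$j$th term of the Picard series has norm at most $(T\Lambda)^j\|P_T\|/j!$, so
\begin{equation}\label{eq:picard}
\|P_t-P_T\|\le c\,\|P_T\|,\qquad c:=e^{T\Lambda}-1\le C.
\end{equation}
We take $\E\|P_T\|^2<\infty$, so that $P_0\in L^2(\mu)$. This is no restriction:
running \eqref{eq:adjoint} forward gives $\|P_T\|\le C\|P_0\|$, so the condition
is equivalent to the finiteness required in \cite[Definition~2.12]{HY}.

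\begin{definition}[Positional influence]
The influence measure is $B\mapsto\E\|\one_BP_0\|^2$. By Tonelli's theorem it has
the density $I(p)=\E|P_0(p)|^2$ in $L^1(0,1)$. When $Z=\int_0^1I\dd p$ is
positive, the normalized density is $m=I/Z$.
\end{definition}

Write $K_t$ and $\mathcal B_t$ for the coefficients at $(\theta_t,X_t)$.
Inserting \eqref{eq:volterra} in \eqref{eq:adjoint} gives
\begin{equation}\label{eq:channels}
P_0=P_{\rm res}+P_{\rm cone}+P_{\rm loc},
\end{equation}
where $P_{\rm res}=P_T$ and
\[
P_{\rm cone}(q)=\int_0^T\!\!\int_q^1\zeta(t)K_t(p,q)^*P_t(p)\dd p\dd t,\qquad
P_{\rm loc}(q)=\int_0^T\zeta(t)\mathcal B_t(q)^*P_t(q)\dd t.
\]

\section{Gradient Flow and the Shape of the Influence Density}\label{sec:flow}
We first differentiate the density along training and then compare its regional
averages.

\subsection{Differentiating the normalized influence density}
A finite-dimensional training state $\vartheta$ determines the control
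$\theta^\vartheta$ and the readout. It follows the gradient flow
$\dot\vartheta_s=-\nabla R(\vartheta_s)$ of the expected loss $R$. Let $U$ be a
bounded open set of training states, and put
$G_t(\vartheta,X)=\zeta(t)\F_{\theta_t^\vartheta}(X)$.

\begin{assumption}[Differentiability]\label{ass:diff}
The data satisfy $\E(\|X_0\|^2+\|Y\|^2)<\infty$, and the readout is $H(X)=XW$,
where $W$ is a block of $\vartheta$. For $V=\X$ or for $V=L^\infty$, the maps
\begin{equation}\label{eq:diff}
(\vartheta,\xi)\mapsto G_t(\vartheta,X+\xi)\in V,\qquad
(\vartheta,\xi)\mapsto D_XG_t(\vartheta,X+\xi)\in\mathcal L(\X),
\end{equation}
defined on $U\times V$, are Fr\'echet differentiable at every point
$(\vartheta,0)$. This is required for every $t$ and every state $X$ visited by a
trajectory, with uniformly bounded derivatives.
\end{assumption}

\begin{remark}
The hypotheses of \cite[Proposition~3.1]{HY} are a linear readout, fourth
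moments, and bounded continuous Fr\'echet derivatives of $G$ of orders one and
two. They imply the case $V=\X$, with $U$ the interior of the parameter
neighborhood used there. The case $V=L^\infty$ has the same proof, and it is the
one that nontrivial networks satisfy; see Appendix~\ref{app:diff}.
\end{remark}

\begin{proposition}[Differentiability of the influence density]\label{prop:density}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under Assumption~\ref{ass:diff},
\begin{equation}\label{eq:sens}
\|P_0\|+\|D_\vartheta P_0\|\le C(1+\|X_0\|+\|Y\|)\qquad\text{on }U,
\end{equation}
and $\vartheta\mapsto I\in L^1(0,1)$ is Fr\'echet differentiable, with
$DI[\eta](p)=2\E\langle D_\vartheta P_0[\eta](p),P_0(p)\rangle$. Where $Z>0$, the
density $m$ is differentiable too, and along gradient flow
\begin{equation}\label{eq:mdot}
\partial_sm=-\frac{DI[\nabla R]}{Z}+\frac mZ\int_0^1DI[\nabla R](q)\dd q
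\qquad\text{in }L^1(0,1).
\end{equation}
\item If $\vartheta\mapsto P_0$ is $C^1$ into $L^4(\mu)$ and $Z>0$, then $I$ and
$m$ are $C^1$ into $L^2(0,1)$. For $\nu\in L^2(0,1)$, the penalty
$\frac12\|m-\nu\|^2$ has derivative $\eta\mapsto\langle m-\nu,Dm[\eta]\rangle$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), work in a ball contained in $U$, fix $(X_0,Y)$, and let
$N=1+\|X_0\|+\|Y\|$. Apply Lemma~\ref{lem:ode}(b) in $V$, with $b=0$ and
$f(t,\vartheta,y)=G_t(\vartheta,X_0+y)$. It shows that $X_t-X_0\in V$ is
differentiable in $\vartheta$, with derivative bounded by $C$. By the chain rule
and \eqref{eq:diff}, the same is true of $A_t\in\mathcal L(\X)$.

The logits $z=X_TW$ are thus differentiable in $L^2$, with $\|Dz\|\le CN$.
In $L^2$ we have
\[
S(z^{\vartheta+\eta})=S(z^\vartheta+Dz\,\eta)+o(|\eta|)
=S(z^\vartheta)+S'(z^\vartheta)Dz\,\eta+o(|\eta|).
\]
The first equality holds because $S$ is Lipschitz. The second follows from
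dominated convergence, with majorant $C\sum_j|\partial_{\vartheta_j}z|$. Hence
$P_T=(S(z)-Y)W^\top$ is differentiable, and $\|P_T\|+\|DP_T\|\le CN$.

By \eqref{eq:picard}, $\|P_t\|\le CN$. Lemma~\ref{lem:ode}(b) now applies in
$\X$, with $b=P_T$ and $f(t,\vartheta,P)=A_{T-t}^*P$. It shows that $P_0$ is
differentiable and gives \eqref{eq:sens}. Since $\E N^2<\infty$, dominated
convergence makes $\vartheta\mapsto P_0$ differentiable into $L^2(\mu)$.

It remains to pass from $P_0$ to its density, in both (a) and (b). By Jensen and
Cauchy--Schwarz, the bilinear map $\mathsf b(P,Q)(p)=\E\langle P(p),Q(p)\rangle$
satisfies
\[
\|\mathsf b(P,Q)\|_{L^r(0,1)}\le\|P\|_{L^{2r}(\mu)}\|Q\|_{L^{2r}(\mu)},
\qquad r=1,2.
\]
So $I=\mathsf b(P_0,P_0)\in L^r$ is a smooth function of $P_0\in L^{2r}(\mu)$,
and so is $m=I/\int I$ where $Z>0$. The chain and quotient rules give (a) for
$r=1$ and (b) for $r=2$.
\end{proof}

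\subsection{Primacy from the cone channel}
The remaining comparisons are already elementary in \cite{HY}, and we follow the
arguments given there. Fix a training state and $\delta\in(0,1/2)$. Let
$E_L=[0,\delta)$, $E_M=[\delta,1-\delta)$, and $E_R=[1-\delta,1]$. For a region
$B$ of positive length, define
\[
\mathcal A_B(P)=\frac1{|B|}\int_B\E|P(q)|^2\dd q,\qquad
a_B=\frac1{|B|}\int_B(1-q)^2\dd q.
\]
For $(t,p)$ and $(t',p')$ in $\Omega_q=(0,T)\times(q,1)$, let
\[
\Gamma(t,p,t',p';q)=\zeta(t)\zeta(t')\,
\E\bigl\langle K_t(p,q)^*P_t(p),\,K_{t'}(p',q)^*P_{t'}(p')\bigr\rangle.
\]

\begin{proposition}[Conditional primacy]\label{prop:primacy}
Suppose that, almost everywhere, $\Gamma\ge\kappa_L$ for $q\in E_L$ and
$\Gamma\le\kappa_M$ for $q\in E_M$. Then
\[
\mathcal A_{E_L}(P_{\rm cone})\ge\kappa_LT^2a_{E_L},\qquad
\mathcal A_{E_M}(P_{\rm cone})\le\kappa_MT^2a_{E_M}.
\]
In particular, the left cone energy exceeds the middle one if
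$\kappa_La_{E_L}>\kappa_Ma_{E_M}$.
\end{proposition}

\begin{proof}
For $q>0$ we have $|K_t(p,q)|\le C/q$ on $\Omega_q$. With \eqref{eq:picard}, this
justifies Fubini's theorem in the identity
$\E|P_{\rm cone}(q)|^2=\int_{\Omega_q\times\Omega_q}\Gamma$. The domain has
measure $T^2(1-q)^2$. Insert the bounds on $\Gamma$ and average over $q$.
\end{proof}

\subsection{Recency from the residual channel}

\begin{proposition}[Persistence of recency]\label{prop:recency}
Let $\mathcal E=\E[(2c+c^2)\|P_T\|^2]$, with $c$ as in \eqref{eq:picard}. Then
$|\mathcal A_B(P_0)-\mathcal A_B(P_T)|\le\mathcal E/|B|$ for every region $B$.
Moreover, $\mathcal A_{E_R}(P_0)>\mathcal A_{E_M}(P_0)$ whenever
\[
\mathcal A_{E_R}(P_T)-\mathcal A_{E_M}(P_T)
>\max\Bigl\{\frac1\delta,\frac1{1-2\delta}\Bigr\}\,\mathcal E.
\]
\end{proposition}

The condition in \cite[Proposition~3.5]{HY} has the sum in place of the maximum.

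\begin{proof}
By Cauchy--Schwarz and \eqref{eq:picard}, the function
$w=\E(|P_0|^2-|P_T|^2)$ satisfies
\[
\|w\|_{L^1}\le\E\bigl[\|P_0-P_T\|\,\|P_0+P_T\|\bigr]\le\mathcal E.
\]
Integrate $w$ against $\one_B/|B|$ and against
$\one_{E_R}/\delta-\one_{E_M}/(1-2\delta)$.
\end{proof}

\subsection{Lost-in-the-Middle from channel energies}
Let $Z>0$, and let $\overline m_L,\overline m_M,\overline m_R$ be the averages of
$m$ over the three regions. Lost-in-the-Middle means that
$m_*:=\min\{\overline m_L,\overline m_R\}$ exceeds $\overline m_M$. For
$\varepsilon_0>0$, this is equivalent to positivity of either
\begin{equation}\label{eq:index}
\mathsf{LIM}_\delta=\frac{m_*-\overline m_M}{m_*+\varepsilon_0}
\qquad\text{or}\qquad
\mathsf{SC}_\delta=\frac{m_*-\overline m_M}{m_*+\overline m_M+\varepsilon_0},
\end{equation}
because both denominators are positive.

\begin{theorem}[Channel-energy criterion]\label{thm:deficit}
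For each region $B\in\{E_L,E_M,E_R\}$ and channels
$\alpha\ne\beta$ in $\{\mathrm{res},\mathrm{cone},\mathrm{loc}\}$, suppose that
\[
\mathcal A_B(P_\alpha)\le u_{\alpha,B},\qquad
\Bigl|\frac1{|B|}\int_B\E\langle P_\alpha,P_\beta\rangle\dd p\Bigr|
\le\rho_{\alpha\beta,B}\sqrt{\mathcal A_B(P_\alpha)\mathcal A_B(P_\beta)},
\]
where $\rho_{\alpha\beta,B}\ge0$. Put
$\Gamma_B=2\sum_{\alpha<\beta}\rho_{\alpha\beta,B}\sqrt{u_{\alpha,B}u_{\beta,B}}$
and $U_M=\sum_\alpha u_{\alpha,E_M}$. Then Lost-in-the-Middle holds if
\[
\mathcal A_{E_L}(P_{\rm cone})>U_M+\Gamma_{E_M}+\Gamma_{E_L},\qquad
\mathcal A_{E_R}(P_{\rm res})>U_M+\Gamma_{E_M}+\Gamma_{E_R}.
\]
\end{theorem}

\begin{proof}
Squaring \eqref{eq:channels} gives
$|\mathcal A_B(P_0)-\sum_\alpha\mathcal A_B(P_\alpha)|\le\Gamma_B$. Hence
$\mathcal A_{E_M}(P_0)\le U_M+\Gamma_{E_M}$, while $\mathcal A_{E_L}(P_0)$ and
$\mathcal A_{E_R}(P_0)$ both exceed this number. Divide by $Z$.
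\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and limitations}\label{sec:end}
The analytic content of the Huan--Yuan theorem follows from the representation
\eqref{eq:rep} and the defect estimate \eqref{eq:defect}. In the rescaled
variable, the first tokens need no separate treatment.

The global constants rely on regularized layer normalization and, as in
\cite{HY}, may grow exponentially with the bound on the scores. The conditions
for primacy, recency, and a middle deficit are only sufficient. We have not shown
that trained networks satisfy them, and we have not studied the algorithms or
experiments of \cite{HY}.

\appendix
\section{Scope of the Differentiability Hypothesis}\label{app:diff}
Formula \eqref{eq:rep} also shows which choice of $V$ is appropriate in
Assumption~\ref{ass:diff}.

\begin{proposition}[Bounded and square-integrable increments]
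\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose that $\sigma\in C^2$ and that $\vartheta\mapsto\theta^\vartheta_t$
is differentiable, with derivative bounded uniformly in $(t,\vartheta)$. Then the
condition on the maps \eqref{eq:diff} holds with $V=L^\infty$.
\item If $\F_\theta:\X\to\X$ is Fr\'echet differentiable on a nonempty open set,
then it is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The map $g$ is a $C^2$ function of the bounded variables
$(\theta,n(x),n(y))$, and each derivative of $n$ is bounded. So $g$,
$\partial_xg$, and $\partial_yg$ have bounded, uniformly continuous derivatives.
The same holds for $\phi$ and $\phi'$ near the box containing the values of $g$.
Substitution into any of these maps is Fr\'echet differentiable in the supremum
norm, with bounded derivative, because the Taylor remainder is uniform.

By \eqref{eq:rep} and \eqref{eq:linear}, the functions $\F_\theta(X+\xi)$,
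$\mathcal B$, and $\widetilde K$ are built from $(\theta,\xi)$ by these
substitutions, bounded affine maps, and products of bounded factors. They are
therefore differentiable into $L^\infty$, with bounds independent of $X$. By
\eqref{eq:opnorm}, $D\F_\theta$ is a bounded linear function of
$(\mathcal B,\widetilde K)$. Finally, compose with
$\vartheta\mapsto\theta_t^\vartheta$ and multiply by $\zeta(t)$.

(b) The open set contains a field $X$ that vanishes on some interval $(0,a_0)$.
For $\xi\in\X$ and $0<a<a_0$, let $\xi_a(p)=\xi(p/a)$ on $(0,a)$ and $\xi_a=0$
elsewhere, so that $\|\xi_a\|=\sqrt a\,\|\xi\|$. By \eqref{eq:rep},
$\F_\theta(X+j\xi_a)(p)=\F_\theta(j\xi)(p/a)$ for $p<a$ and $j=0,1,2$.
Differentiability at $X$ then gives, as $a\downarrow0$,
\[
\sqrt a\,\|\F_\theta(2\xi)-2\F_\theta(\xi)+\F_\theta(0)\|
\le\|\F_\theta(X+2\xi_a)-2\F_\theta(X+\xi_a)+\F_\theta(X)\|=o(\sqrt a).
\]
Thus the map $\F_\theta-\F_\theta(0)$ doubles whenever its argument doubles.
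Since it is bounded, it vanishes.
\end{proof}

A second Fr\'echet derivative at a point requires a first derivative on a
neighborhood. By (b), the smoothness hypothesis of \cite[Proposition~3.1]{HY},
read literally in $L^2$, therefore holds only when $G_t$ does not depend on the
state. By (a) and Proposition~\ref{prop:density}, the evolution law
\eqref{eq:mdot} found in \cite{HY} is nevertheless valid for the smooth networks
it was meant to describe.

\begin{thebibliography}{99}

\bibitem{AZ}
J.~Appell and P.~P. Zabrejko, \emph{Nonlinear Superposition Operators},
Cambridge University Press, 1990.

\bibitem{calvello}
E.~Calvello, N.~B. Kovachki, M.~E. Levine, and A.~M. Stuart,
Continuum attention for neural operators, arXiv:2406.06486, 2024.

\bibitem{castin}
V.~Castin, P.~Ablin, and G.~Peyr\'e, How smooth is attention?,
\emph{ICML}, 2024; arXiv:2312.14820.

\bibitem{chowdhury}
B.~D. Chowdhury, Lost in the middle at birth: an exact theory of Transformer
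position bias, arXiv:2603.10123, 2026.

\bibitem{DGR}
M.~Duerinckx, B.~Geshkovski, and S.~Rossi, Kinetic theory for Transformers and
the lost-in-the-middle phenomenon, arXiv:2605.09213, 2026.

\bibitem{FHP}
T.~Furuya, M.~V. de Hoop, and G.~Peyr\'e, Universality and generalization of
causal Transformers across context lengths, arXiv:2609.35055, 2026.

\bibitem{HNW}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary Differential
Equations I}, 2nd ed., Springer, 1993.

\bibitem{HY}
C.~Huan and H.~Yuan, An adjoint-sensitivity framework for Lost-in-the-Middle
phenomena in causal residual Transformers, arXiv:2607.17696, 2026.

\bibitem{liu}
N.~F. Liu et al., Lost in the middle: how language models use long contexts,
\emph{Trans. Assoc. Comput. Linguist.} 12 (2024), 157--173.

\bibitem{muller}
J.~M\"uller, On the space-time expressivity of ResNets, arXiv:1910.09599, 2019.

\bibitem{troltzsch}
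F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations},
American Mathematical Society, 2010.

\bibitem{vuckovic}
J.~Vuckovic, A.~Baratin, and R.~Tachet des Combes, A mathematical theory of
attention, arXiv:2007.02876, 2020.

\end{thebibliography}

\end{document}
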